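\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\piroll}{\pi_{\mathrm{roll}}}
\newcommand{\pitheta}{\pi_{\theta}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\DTV}{D_{\mathrm{TV}}}
\newcommand{\Dklseq}{D_{\mathrm{KL}}^{\mathrm{seq}}}
\newcommand{\Dtvseq}{D_{\mathrm{TV}}^{\mathrm{seq}}}
\newcommand{\Dbar}{\bar{D}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\Bpk}{B_{\mathrm{PM}}^{\mathrm{KL}}}
\newcommand{\Bpt}{B_{\mathrm{PM}}^{\mathrm{TV}}}
\newcommand{\Bmk}{B_{\mathrm{Mix}}^{\mathrm{KL}}}
\newcommand{\Bmt}{B_{\mathrm{Mix}}^{\mathrm{TV}}}
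\newcommand{\Bc}{B_{\mathrm{Coup}}}
\newcommand{\Ba}{B_{\mathrm{Adap}}^{*}}

\title{A One-Identity Proof of the Unified Trust Region Bound\\
for Long-Horizon LLM Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for Large Language Models replaces the expected reward by a surrogate built from per-token importance ratios. The Unified Bound of Li et al.\ states that the resulting error is at most $B^*$, the minimum of six KL-based and TV-based expressions. Its proof analyzes two error decompositions separately, one through advantage functions and one through importance ratios. We obtain the whole theorem from the identity $uv-1=(u-1)+(v-1)+(u-1)(v-1)$ and one elementary lemma. Repeatedly cutting the response into blocks gives a single inequality, and the two extreme orders of cutting yield all six bounds. The argument takes about a page and needs no value functions or performance difference lemma. It proves $|\Err|\le B^*/2$, and the factor $1/2$ is optimal. A separate argument of a few lines shows that the error is also at most the sequence-level KL divergence.
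\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a Large Language Model (LLM) is trained by reinforcement learning, the policy $\piroll$ that produced the responses is seldom the policy $\pitheta$ being updated. An exact correction would weight each response by the product of its $T$ token ratios. Practical methods keep only the first-order part of that product~\citep{zheng2025}. Trust region theory~\citep{kakade2002,schulman2015} bounds the discarded part, and so determines when a gain in the surrogate is a gain in reward.

The classical bounds grow quadratically in $T$. \citet{li2025} replace them with six bounds, from the Pinsker-Marginal, Mixed, Coupling and Adaptive families. Their main theorem, the Unified Bound, says that the error is at most the minimum $B^*$ of the six.

The shortest proof of that theorem known to us is theirs, pruned by their own remark that the Adaptive bound implies three of the others. It still consists of two arguments. The Mixed bounds come from the performance difference lemma of \citet{kakade2002}, a martingale property of advantages, a bound on the expected advantage, and a bound on the shift in context distributions. The Adaptive bound comes from an expansion in suffix ratios and an estimate for the law of the remaining tokens. The suffix expansion also appears in \citet{qi2026} and is used by \citet{mao2026}, while \citet{hu2026} follow the performance difference route. The main bounds of these three papers do not include the Mixed bounds.

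We show that one argument is enough. Our contributions are:
\begin{enumerate}
\item \textbf{One proof for all six bounds (Sections~\ref{subsec:blocks}--\ref{subsec:unified}):} We bound the error by a sum with one term for each cut in an arbitrary splitting of the response (Theorem~\ref{thm:cut}). Cutting tokens off the front gives the Adaptive bound, and cutting them off the back gives the Mixed bounds. The Unified Bound follows in every divergence regime, with its constant halved (Theorem~\ref{thm:unified}). Beyond elementary probability, we use only Pinsker's inequality.
\item \textbf{A direct KL bound (Section~\ref{subsec:kl}):} As a complement, we derive $|\Err|\le\Dklseq$ from $\log z\le z-1$. For small divergences this alone implies the KL versions of the Pinsker-Marginal and Mixed bounds, and improves both by a factor of order at least $\sqrt T$.
\end{enumerate}

\section{Background and Problem Setup}
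\label{sec:background}

\subsection{Autoregressive Generation and Objective}

We work in the setting of \citet{li2025}. A prompt $x$ is drawn from a fixed distribution. A policy $\pi$ then draws tokens $y_t\sim\pi(\cdot\mid c_t)$ for $t=1,\dots,T$ from a finite vocabulary, where $c_t=(x,y_{<t})$ is the context. The reward is $R=R(x,y)\in[0,1]$, and $J(\pi)$ is its mean under $\pi$. An expectation $\E$ without a subscript is over the prompt and a response from $\piroll$.

\subsection{The Surrogate Objective}

With $\rho_t=\pitheta(y_t\mid c_t)/\piroll(y_t\mid c_t)$, the surrogate and its error are
\[
L(\pitheta):=\E\Big[R\sum_{t=1}^T(\rho_t-1)\Big],
\qquad
\Err:=J(\pitheta)-J(\piroll)-L(\pitheta).
\]
This is the normalization in which the Unified Bound is stated. It agrees with the advantage form $\E[(R-b)\sum_t\rho_t]$ at the baseline $b=J(\piroll)$.

\begin{remark}[Support]
We assume that $\pitheta(v\mid c)=0$ whenever $\piroll(v\mid c)=0$, so that $J(\pitheta)=\E[R\prod_t\rho_t]$. The original proof uses this formula too, and the theorem is false without the assumption. Indeed, for $T=1$ we have $B^*=0$, but rewarding a token that only $\pitheta$ can emit makes the error positive.
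\end{remark}

\subsection{Divergence Measures}

Let $p,q$ be distributions such that $q$ has density $z$ with respect to $p$, and write $a_+=\max(a,0)$. Then
\begin{equation}
\DTV(p,q)=\tfrac12\,\E_p|z-1|=\E_p(1-z)_+,
\qquad
\DKL(p\,\|\,q)=\E_p[-\log z].
\label{eq:div}
\end{equation}
Pinsker's inequality states that $2\DTV(p,q)^2\le\DKL(p\,\|\,q)$ \citep[Lemma~2.5]{tsybakov2009}.

\begin{definition}[Token-level and sequence-level divergences]
Let $\DTV(c_t)$ and $\DKL(c_t)$ be the quantities in~\eqref{eq:div} for $p=\piroll(\cdot\mid c_t)$ and $q=\pitheta(\cdot\mid c_t)$. Set
\[
\epsilon:=\sup_{t,c_t}\DTV(c_t),\qquad
\delta:=\sup_{t,c_t}\DKL(c_t),\qquad
\Dbar_t:=\E\,\DTV(c_t).
\]
The same quantities for the two laws of $(x,y)$ are
\[
\Dtvseq:=\tfrac12\,\E\Big|\prod_t\rho_t-1\Big|,
\qquad
\Dklseq:=\E\Big[-\log\prod_t\rho_t\Big]=\sum_t\E\,\DKL(c_t).
\]
\end{definition}

Here $\Dbar_t$, $\Dtvseq$ and $\Dklseq$ are averages over prompts. Using worst-case prompts only enlarges the bounds below. The statements for a fixed prompt are the case of a point mass.

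\begin{definition}[The six bounds of \citealp{li2025}]
For $n\ge1$ put
\[
\kappa_n:=\min\big(1,\sqrt{n\delta/2}\big),\qquad
\gamma_n:=\min(1,n\epsilon),\qquad
w_n:=\min(\kappa_n,\gamma_n),
\]
and put $\kappa_0=\gamma_0=w_0=0$. Then $B^*$ is the smallest of
\begin{align*}
\Bpk&=4\kappa_1\sum_{n=0}^{T-1}\kappa_n, &
\Bmk&=4T\kappa_1\min\Big(1,\sqrt{\Dklseq/2}\Big),\\
\Bpt&=4\gamma_1\sum_{n=0}^{T-1}\kappa_n, &
\Bmt&=4T\gamma_1\min\big(1,\Dtvseq\big),\\
\Bc&=4\gamma_1\sum_{n=0}^{T-1}\gamma_n, &
\Ba&=4\sum_{t=1}^{T}\Dbar_t\,w_{T-t}.
\end{align*}
\end{definition}

\section{Theoretical Analysis}
\label{sec:theory}

The argument has one identity and one lemma. Proofs not given here are in Appendices~\ref{app:lemma} and~\ref{app:theorems}.

\subsection{Error Decomposition and Building Block}
\label{subsec:blocks}

A \emph{block} is a nonempty interval $I$ of positions in $[1,T]=\{1,\dots,T\}$. Define
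\[
X_I:=\prod_{t\in I}\rho_t-1,\qquad X_t:=X_{\{t\}}.
\]
If a block is cut into a left part $I$ and a right part $I'$, then
\begin{equation}
X_{I\cup I'}=X_I+X_{I'}+X_IX_{I'}.
\label{eq:cut}
\end{equation}
Start from $[1,T]$ and cut blocks in two until only single positions remain. We call the set $\mathcal C$ of the $T-1$ cuts $(I,I')$ a \emph{splitting}. Applying~\eqref{eq:cut} at each cut gives
\begin{equation}
\Err=\E[RW],\qquad\text{where}\quad
W:=X_{[1,T]}-\sum_{t=1}^TX_t=\sum_{(I,I')\in\mathcal C}X_IX_{I'}.
\label{eq:remainder}
\end{equation}
In each product, the left factor is already known when the right block begins. So we only need to control one block given its past.

\begin{lemma}[Block Bound]
\label{lem:block}
If the block $I$ begins at position $s$, then almost surely
\[
\E[X_I\mid c_s]=0,\qquad \E\big[\,|X_I|\bigm|c_s\big]\le2w_{|I|}.
\]
\end{lemma}

\subsection{The Cut Bound}

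Applying the lemma to the right factor of each product in~\eqref{eq:remainder} gives our one error estimate.

\begin{theorem}[Cut Bound]
\label{thm:cut}
For every splitting $\mathcal C$,
\begin{equation}
|\Err|\le\sum_{(I,I')\in\mathcal C}w_{|I'|}\;\E|X_I|.
\label{eq:cut-bound}
\end{equation}
\end{theorem}

\subsection{The Unified Bound}
\label{subsec:unified}

We use two splittings. If we always cut off the first token, each left part is a single position, and~\eqref{eq:cut-bound} is half the Adaptive bound. If we always cut off the last token, each right part is a single position, and~\eqref{eq:cut-bound} is at most half of either Mixed bound.

\begin{theorem}[Unified Bound]
\label{thm:unified}
For every horizon $T\ge1$ and every reward with values in $[0,1]$,
\[
\boxed{\;|\Err|\le\tfrac12B^*
=\tfrac12\min\big\{\Bpk,\ \Bpt,\ \Bmk,\ \Bmt,\ \Bc,\ \Ba\big\}.\;}
\]
In particular, $L(\pitheta)>\frac12B^*$ implies $J(\pitheta)>J(\piroll)$.
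\end{theorem}

The theorem of \citet{li2025} is this statement with $B^*$ in place of $\frac12B^*$. Since $B^*$ is nondecreasing in $\delta$, any upper bound may be substituted for $\delta$. This gives their error guarantee for Trust Region Masking under its global precondition.

\begin{remark}[The factor $1/2$ is optimal]
Let $T=2$ and $0<\epsilon<1$. Let the tokens be independent bits with mean $(1-\epsilon)/2$ under $\piroll$ and mean $(1+\epsilon)/2$ under $\pitheta$. For $R=\mathbb I[y_1=y_2]$, Eq.~\eqref{eq:remainder} gives $\Err=\E[RX_1X_2]=2\epsilon^2=\frac12\Bc$. So Theorem~\ref{thm:unified} holds with equality.
\end{remark}

\begin{remark}[Relation to prior proofs]
Several ingredients are known. For the first-token splitting, Eq.~\eqref{eq:remainder} is the suffix expansion of \citet{qi2026} and \citet{li2025}. The conditioning step and the estimate in Lemma~\ref{lem:block} are those that Li et al.\ apply to suffixes; we reprove the estimate, using a scalar inequality in place of their induction on distributions. The fact that $\Ba$ subsumes three other bounds is also theirs. The last-token splitting involves prefix ratios, as studied for example by \citet{zhang2026}. The factor $1/2$ comes from the standard device of centering the reward.

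The simplification is that the conditioning step works for any two adjacent blocks. The Mixed bounds therefore need no argument of their own. The performance difference lemma, the rewriting of $L$ in per-step advantages, the martingale lemma for advantages and the advantage bound all drop out. Of the five-part context-shift lemma, one use of Jensen's inequality remains.
\end{remark}

\subsection{A Direct KL Bound}
\label{subsec:kl}

The next result is independent of Theorem~\ref{thm:unified}. It shows that for a bound in terms of KL alone, neither cutting nor Pinsker's inequality is needed.

\begin{proposition}
\label{prop:kl}
$|\Err|\le\Dklseq\le T\delta$.
\end{proposition}

\begin{proof}
The second inequality holds term by term. For the first, assume $\Dklseq<\infty$, so that all $\rho_t>0$ almost surely. Let $k_3(z)=z-1-\log z\ge0$, and put $U=k_3(\prod_t\rho_t)$ and $V=\sum_tk_3(\rho_t)$. The logarithms cancel in $U-V$, so $\Err=\E[RU]-\E[RV]$. Both $U$ and $V$ are nonnegative with mean $\Dklseq$. Hence the error is a difference of two numbers in $[0,\Dklseq]$.
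\end{proof}

The function $k_3$ is the KL estimator of \citet{schulman2020}. Applying $\log z\le z-1$ to the trajectory ratio is a familiar way to bound $J$ from below \citep[Proposition~10]{ghosh2020}. We know of no earlier statement of the two-sided bound above.

Suppose $T\ge2$ and $\delta\le2/T$, which is the small-divergence regime of \citet{li2025}. Then
\[
\Bpk=2\delta\sum_{n<T}\sqrt n\ \ge\ T\delta,
\qquad
\Bmk=2T\sqrt{\delta\,\Dklseq}\ \ge\ 2\sqrt T\,\Dklseq.
\]
Proposition~\ref{prop:kl} thus implies both bounds, and it reduces the Pinsker-Marginal rate from $T^{3/2}\delta$ to $T\delta$. It also shows that the error can be controlled without any token-level maximum. It does not replace Theorem~\ref{thm:unified}, because $\Dklseq$ can be infinite while $\epsilon$ is arbitrarily small. Table~\ref{tab:bounds} gives numerical values.

\begin{table}[ht]
\centering
\caption{Upper bounds on $|\Err|$ in the running example of \citet{li2025}, where $T=4096$. Each row adds to the information in the row above.}
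\label{tab:bounds}
\smallskip
\begin{tabular}{lrrr}
\toprule
\textbf{Known divergences} & \textbf{Li et al.} & \textbf{Theorem~\ref{thm:unified}} & \textbf{Proposition~\ref{prop:kl}}\\
\midrule
$\delta=10^{-4}$ & $35.0$ & $17.5$ & $0.41$\\
$\Dklseq=0.01$ & $8.2$ & $4.1$ & $0.01$\\
$\epsilon=0.005$, $\Dtvseq=0.05$ & $4.1$ & $2.05$ & $0.01$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The surrogate error is the reward-weighted sum of the cross terms that appear when the product of token ratios is multiplied out one cut at a time. The Adaptive and Mixed bounds correspond to two orders of cutting, so one estimate proves both. The full Unified Bound follows, with half the original constant.

\newpage
\appendix

\section{Proof of the Foundational Lemma}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Fix $c_s$ and consider the laws of $(y_t)_{t\in I}$ under the two policies. The law under $\pitheta$ has density $1+X_I$ with respect to the law under $\piroll$. Hence $\E[X_I\mid c_s]=0$, and $\tau:=\frac12\E[\,|X_I|\mid c_s]$ is the TV distance between these laws. In particular $\tau\le1$.

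Put $a_t=(1-\rho_t)_+\in[0,1]$. Then $\prod_{t\in I}\rho_t\ge\prod_{t\in I}(1-a_t)\ge1-\sum_{t\in I}a_t$, where the last step is the union bound for independent events. By~\eqref{eq:div} and Pinsker's inequality, respectively,
\[
\tau\le\sum_{t\in I}\E[a_t\mid c_s]\le|I|\,\epsilon,
\qquad
2\tau^2\le\sum_{t\in I}\E[-\log\rho_t\mid c_s]\le|I|\,\delta.
\]
Here we used $\E[a_t\mid c_t]=\DTV(c_t)$ and $\E[-\log\rho_t\mid c_t]=\DKL(c_t)$. Thus $\tau\le w_{|I|}$.
\end{proof}

\section{Proofs of Main Theorems}
\label{app:theorems}

\subsection{Cut Bound (Theorem~\ref{thm:cut})}

Every $X_I$ has mean zero, so $\E W=0$. Since $|R-\frac12|\le\frac12$, Eq.~\eqref{eq:remainder} gives
\[
|\Err|=\big|\E[(R-\tfrac12)W]\big|\le\tfrac12\sum_{(I,I')\in\mathcal C}\E|X_IX_{I'}|.
\]
If $I'$ begins at $s$, then $X_I$ is a function of $c_s$. Conditioning on $c_s$ and applying Lemma~\ref{lem:block} gives $\E|X_IX_{I'}|\le2w_{|I'|}\,\E|X_I|$. \qed

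\subsection{Unified Bound (Theorem~\ref{thm:unified})}

\textbf{Cutting from the front.} Take the cuts $(\{t\},[t+1,T])$ for $1\le t<T$. We have $\E|X_t|=2\Dbar_t$, and $\Dbar_t\le w_1$ by Lemma~\ref{lem:block}. So~\eqref{eq:cut-bound} gives
\[
2|\Err|\le4\sum_{t<T}\Dbar_t\,w_{T-t}=\Ba\le4w_1\sum_{n<T}w_n\le\min\{\Bpk,\Bpt,\Bc\},
\]
where the last step uses $w_n=\min(\kappa_n,\gamma_n)$.

\medskip\noindent
\textbf{Cutting from the back.} Take the cuts $([1,t],\{t+1\})$ for $1\le t<T$. By~\eqref{eq:cut} and Lemma~\ref{lem:block}, $X_{[1,t]}=\E[X_{[1,T]}\mid c_{t+1}]$. Jensen's inequality then gives $\E|X_{[1,t]}|\le2\Dtvseq$. So~\eqref{eq:cut-bound} gives
\[
2|\Err|\le4(T-1)\,w_1\Dtvseq\le\min\{\Bmk,\Bmt\},
\]
where the last step uses $\Dtvseq\le1$ and Pinsker's inequality $\Dtvseq\le\sqrt{\Dklseq/2}$.

\medskip
Together the two displays give $|\Err|\le\frac12B^*$, and therefore $J(\pitheta)-J(\piroll)\ge L(\pitheta)-\frac12B^*$. \qed

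\end{document}
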